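# Generation of finite Markov chains on long time scales in an associative memory model with common external input

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether one scalar noise source can make a Hebbian associative memory choose among branches with prescribed probabilities. We use the synchronous network of Katahira, Kawamura, Okanoya and Okada, without bias input. The neurons receive independent Gaussian noise of variance $\sigma^2>0$ and a common white Gaussian input of variance $\delta^2>0$. The matrix that couples the patterns is within $\varepsilon$ of the identity.

We prove that if $\delta^2<\sigma^2\log[2(1+\varepsilon)^2/(\pi\sigma^2)]$, then every finite continuous-time Markov chain can be stored so that the sequence of retrieved patterns, observed on a time scale $T\to\infty$, converges to that chain. The construction adds one pattern per transition and makes the auto-correlations slightly unequal. Some of its weights depend on $T$ and come from a fixed point theorem. For chains with bounded degrees and with rates bounded above and below, $T^K$ neurons per pattern suffice, where $K$ does not depend on the number of states. The retrieved sequence is determined by the initial pattern and the common input. The noise threshold is sharp: above it, all overlaps vanish at long times and low loading, whatever the matrix.

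**Keywords:** branching sequence, common external input, associative memory, Markov chain, macroscopic dynamics

## 1. Introduction

Learned behaviour often follows a probabilistic syntax. In the song of the Bengalese finch, a syllable may be followed by several others, each with its own frequency [1], and the resulting sequences are well described by hidden Markov processes [2]. The classical associative memories for sequences [3, 4] retrieve their patterns in a fixed order and do not account for such behaviour.

Aoyagi and Aoki [5] found that synchronous spikes can move a network from one attractor to the next. Kawamura and Okada [6] replaced the spikes by a Gaussian input common to all neurons and observed randomly timed transitions along a fixed sequence. Low-dimensional shared noise has since been proposed as the source of variable timing in cortex [7]. Katahira et al. [8] extended the model to branching sequences, motivated by both selected and stochastic transitions. They obtained selection by means of a bias input. However, their macroscopic theory does not branch at random. In their examples with constant bias, at most one branch can ever dominate, whatever the common input does (§2.1).

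Other models obtain random branching from many independent noise sources. These include branching chains of spiking neurons [9], neuronal assemblies [10] and Bayesian attractor networks [11]. The work closest to our question is that of Ashwin and Postlethwaite [12]. They conjectured, with numerical support, that heteroclinic and excitable networks can realize any transition probabilities and any sufficiently long residence times when each connection has its own adjustable noise. In Hopfield networks, Cotteret et al. [13] implemented deterministic automata with one auxiliary pattern per edge and found linear capacity numerically. The recent theory of Betteti et al. [14] assumes at most one successor per memory and treats branching by simulation.

Here we prove that a single uncontrolled white noise, which carries no information about the patterns, suffices for every finite Markov chain. Below an explicit noise threshold, suitable weak Hebbian connections reproduce both the branching probabilities and the exponential residence times, in the limit of long residence times (Theorem 2). At fixed accuracy, and with fixed bounds on degrees and rates, the number of neurons is proportional to the number of states. Above the threshold, no admissible connections sustain retrieval at low loading (Theorem 1). Theorem 2 is an asymptotic counterpart, with one noise source, of the statement conjectured in [12]. It does not address the equations studied there.

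The transitions are rare bursts of multiplicative amplification, as in Kesten's recursions [15] and in attractor bubbling [16]. We do not compute their rates. We show that bursts end in pure memory states and that the network forgets its history between bursts. A topological argument then shows that all rates are attained.

Section 2 defines the model, proves the converse, and describes how a chain is stored. Section 3 treats the network with the connections that start transitions removed. Section 4 restores them and proves the main theorem. Section 5 concludes.

## 2. Model

Let $\Xi$ be an $N\times p$ matrix of independent uniform signs. Its columns $\xi^\mu$ are the memory patterns, and its rows are written $\xi_i$. As in [8], the neurons are updated by
$$
x_i^{t+1}=\operatorname{sgn}\Big(\sum_jJ_{ij}x_j^t+\zeta_i^t+\eta_t\Big),\qquad J=\frac1N\,\Xi A\,\Xi^\top-\frac pN I. \tag{1}
$$
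The inputs $\zeta_i^t\sim\mathcal N(0,\sigma^2)$ and $\eta_t\sim\mathcal N(0,\delta^2)$ are independent of each other and of $\Xi$, with $\sigma,\delta>0$. The overlap vector is $m_t^N=\Xi^\top x^t/N$. Its macroscopic description in [8] is
$$
m_{t+1}=F(Am_t,\eta_t),\qquad F(h,\eta)=\big\langle\xi\,\varphi_\eta(\xi\cdot h)\big\rangle, \tag{2}
$$
where the brackets average over $\xi\in\{\pm1\}^p$. We have used the symmetry $\xi\mapsto-\xi$ to write the response function as
$$
\varphi_\eta(x)=\frac12\Big[\operatorname{erf}\frac{x+\eta}{\sqrt2\sigma}+\operatorname{erf}\frac{x-\eta}{\sqrt2\sigma}\Big].
$$
Its derivative is
$$
\varphi_\eta'(x)=g(\eta)\,e^{-x^2/2\sigma^2}\cosh\frac{x\eta}{\sigma^2},\qquad g(\eta)=g_0e^{-\eta^2/2\sigma^2},\qquad g_0=\sqrt{\frac2{\pi\sigma^2}}. \tag{3}
$$

Norms are Euclidean or operator norms. Inequalities between vectors or matrices hold entry by entry. We write $u_\mu$ for the unit vectors and $h^{\perp v}=h-h^vu_v$. The letters $c$ and $C$ denote positive constants that never depend on $p$.

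We assume $\|A\|\le1+\varepsilon$ and put
$$
\lambda=\mathbb E\log g(\eta),\qquad \delta_c^2=\sigma^2\log\frac{2(1+\varepsilon)^2}{\pi\sigma^2},
$$
where $\delta_c^2$ may be negative. Then $\lambda+\log(1+\varepsilon)=(\delta_c^2-\delta^2)/2\sigma^2$.

### 2.1 Effect of common external input

The common input multiplies the components of the field by random gains.

**Lemma 1.** *Let $\|h\|\le2(1+\varepsilon)$.*

(a) *We have $\|F\|\le1$, and $F$ is $g_0$-Lipschitz in $h$. If $h^\mu\ge h^\nu$, then $F^\mu\ge F^\nu$.*

(b) *We have $F^\mu=D_\mu h^\mu$ with $D_\mu>0$ and $|\log(D_\mu/g(\eta))|\le C(1+\eta^2)\|h\|^2$. Also, $D_\mu\to0$ uniformly as $|\eta|\to\infty$.*

(c) *For $\mu\ne v$, we have $|\log(D_\mu/\varphi'_\eta(h^v))|\le C(1+\eta^2)\|h^{\perp v}\|^2$.*

(d) *For $\mu\neq v$ and real $x$, both $D_\mu$ and $\|\partial_hF\|$ are at most $\varphi'_\eta(x)+C\|h-xu_v\|$.*

*Proof.* The norm bound is Bessel's inequality. The Jacobian is $\langle\xi\xi^\top\varphi'_\eta(\xi\cdot h)\rangle$, and $0<\varphi_\eta'\le g_0$. Pairing each $\xi$ with the vector obtained by exchanging $\xi^\mu$ and $\xi^\nu$ proves the order property.

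Averaging over $\xi^\mu$ gives $F^\mu=D_\mu h^\mu$ with
$$
D_\mu=\mathbb E\,\varphi'_\eta(Y),\qquad Y=zh^\mu+\sum_{\nu\ne\mu}\xi^\nu h^\nu,
$$
where $z$ is uniform on $[-1,1]$. Hence $D_\mu\le g_0\mathbb P(|Y|>|\eta|/2)+g(\eta/2)$, which tends to zero uniformly.

Suppose that $X$ is symmetric and $\mathbb Ee^{tX}\le e^{t^2a^2/2}$ for all $t$. This bound and Jensen's inequality give
$$
e^{-a^2/2\sigma^2}\le e^{x^2/2\sigma^2}\,\mathbb Ee^{-(x+X)^2/2\sigma^2}\le e^{x^2a^2/2\sigma^4}.
$$
For (b), take $X=Y$ and $x=\pm\eta$. For (c), take $X=Y-\xi^vh^v$ and $x=\pm h^v\pm\eta$.

For (d), note that $\varphi'_\eta$ is even and that $|\varphi''_\eta|\le C$. This proves the bound on $D_\mu$. For the Jacobian, use also $\langle(f\cdot\xi)^2|\xi\cdot d|\rangle\le\sqrt3\,\|d\|$ for unit vectors $f$. ∎

The next lemma compares (1) with (2) and allows an extensive number of patterns.

**Lemma 2.** *If $\iota=(p/N)^{1/4}$ is small enough, then for every $t$,*
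$$
\mathbb P\big(\|m^N_{t+1}-F(Am^N_t,\eta_t)\|>C\iota\big)\le C\iota^2 .
$$

*Proof.* When $p/N$ is small, $\|\Xi\|\le2\sqrt N$ with probability at least $1-2e^{-cN}$ [17, Theorem 4.6.1]. On this event $\|m_t^N\|\le2$, and
$$
F_N(h,\eta)=\frac1N\sum_i\xi_i\operatorname{erf}\frac{\xi_i\cdot h+\eta}{\sqrt2\sigma}
$$
is $4g_0$-Lipschitz in $h$.

Condition on $\eta_t$. For a unit vector $f$ and a fixed $h$, the quantity $f\cdot(F_N-F)$ is an average of independent, centred, uniformly sub-Gaussian variables. Take a union bound over a $\frac12$-net of vectors $f$ and an $\iota$-net of the ball $\|h\|\le2(1+\varepsilon)$. This gives $\sup_h\|F_N-F\|\le C\iota$, except with probability $2(C/\iota)^pe^{-cN\iota^2}\le\iota^2$.

Given $\Xi$, $x^t$ and $\eta_t$, the neurons are updated independently. The conditional mean of $m^N_{t+1}$ is within $2g_0p/N$ of $F_N(Am_t^N,\eta_t)$, and its total variance is at most $p/N=\iota^4$. Chebyshev's inequality completes the proof. ∎

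**Theorem 1.** *Suppose that $\delta^2>\delta_c^2$. For every $p$, every real $A$ with $\|A\|\le1+\varepsilon$, and every initial state, the solution of (2) satisfies $\mathbb E\|m_t\|\le Ce^{-ct}$ for $t\ge1$. In the network (1), $\|m_t^N\|\to0$ in probability whenever $t\to\infty$ and $N/p\to\infty$.*

*Proof.* Write $r=\|m\|$, and let a prime denote the value after one step. By Lemma 1(b),
$$
r'\le(1+\varepsilon)g(\eta)e^{C(1+\eta^2)r^2}r .
$$
The logarithm of the multiplier has negative mean for $r\le r_*$, if $r_*<1$ is small. Hence $\mathbb E\,r'^s\le(1-c)r^s$ in that range, for some small $s\in(0,1)$. From any state with $r\le1$, a large input gives $r'\le r_*/2$ with probability at least $c$. The expectation of $\min\{1,(r/r_*)^s\}$ therefore decreases by a fixed factor at each step. This function dominates $r$, which proves the first claim.

For the second claim, start (2) from $m^N_{t-k}$ and apply Lemmas 1(a) and 2 for $k$ steps. Then let $k\to\infty$. ∎

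The Gaussian examples in [8] have $\sigma=0.1$, $\delta=0.37$ and $\|A\|\le1.2$, so that $\delta_c<0.22$. Without bias, their macroscopic retrieval is therefore transient.

The order property gives a second obstruction. With a bias vector $b$, the recursion of [8] has the form $m'=\langle\xi\,\Psi(\xi\cdot Am,\ \xi\cdot b)\rangle$, where $\Psi$ is nondecreasing in both arguments. Consider two branches $\mu,\nu$ of either sequence in [8], with constant biases $b^\mu\ge b^\nu$. They have the same auto-correlation, the same incoming connection and the same initial overlap. The exchange argument gives $m_t^\mu\ge m_t^\nu$ for all $t$ and all inputs. Thus only a branch with the strictly largest bias can dominate the others.

### 2.2 Storage of a Markov chain

Consider a continuous-time Markov chain on a finite set $V$. Let $E$ be the set of pairs $e=(v,w)$, $v\neq w$, with positive rate $q_e$. We call $w$ the head of $e$. Let $E_v$ be the set of edges leaving $v$, and put $q_v=\sum_{e\in E_v}q_e$.

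We call the chain **$\Delta$-bounded** if all in-degrees and out-degrees are at most $\Delta$ and all $q_e$ lie in $[1/\Delta,\Delta]$. Every finite chain is $\Delta$-bounded for some $\Delta$.

From now on $\delta^2<\delta_c^2$. Choose $a\in(1,1+\varepsilon)$ with $\lambda+\log a>0$. Recursion (2) with matrix $aA$ is the same as (2) with matrix $A$ and noise levels $\sigma/a$, $\delta/a$. This substitution adds $\log a$ to $\lambda$. We may therefore assume that **$\lambda>0$ and $\varepsilon$ is as small as we wish**, and multiply the resulting matrix by $a$ at the end. In particular, $g_0>1$.

We store one pattern for each state and one for each edge, so $p=|V|+|E|$. Edge patterns are also used in [13], with different connections. The nonzero entries of $A$ are
$$
A_{\mu\mu}=a_\mu=1+\ell\chi_\mu,\qquad A_{ev}=\gamma_e,\qquad A_{we}=\beta=\frac{\varepsilon}{3\Delta}\qquad\text{for }e=(v,w). \tag{4}
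$$

The **star** of $v$ consists of $v$, the edges in $E_v$ and their heads. We choose the numbers $\chi_\mu\in[0,1]$ to be distinct within each star, and larger on edges than on states. A state shares a star with at most $\Delta^2+\Delta$ other states. By greedy colouring, the $\chi_\mu$ can therefore be taken from a finite set that depends only on $\Delta$.

We call the $\gamma_e$ the **entry connections**. They range over
$$
\Sigma=\Big\{\gamma\ge0:\ \sum_{e\in E_v}\gamma_e\le\bar\gamma\ \text{ for all }v\Big\},\qquad\bar\gamma=T^{-\kappa}.
$$
The parameters are chosen in the order $\kappa\le1/4$, then $\varepsilon$, then $0<\ell\le\varepsilon/3$, and finally $T$ large. We then have $A\ge I$ and $\|A-I\|\le\ell+\beta\sqrt\Delta+\bar\gamma\le\varepsilon$.

All solutions of (2) below are nonnegative and have amplitude $r=\|m\|\in(0,1]$. Lemma 1 shows that these properties are preserved.

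## 3. Model without entry connections ($\gamma=0$)

### 3.1 Theory

The estimates of this subsection hold for all $\gamma\in\Sigma$. Their constants do not depend on $\kappa$, $\ell$, or the small parameter $\varepsilon$.

We first show that the common input contracts perturbations of a pure memory state. The proof uses the relative entropy argument for Lyapunov exponents [18] and an averaged Lyapunov function, as in stochastic persistence theory [19].

**Lemma 3.** *There are $\theta,\omega,s,\rho\in(0,1)$ and a continuous function $G$ with $r^{-2}\le G(r)\le Cr^{-2}$ such that the following holds. Say that $m$ is near an axis if $\|m^{\perp v}\|\le\theta$ for some $v\in V$. Put $M=\varphi'_\eta(r)+\omega$ near an axis and $M=g_0$ elsewhere, and let*
$$
\Gamma=(1+\varepsilon)M\,G(r')/G(r).
$$
*Then*
$$
\mathbb E\,\Gamma^s\le\rho\ \text{ near an axis},\qquad\mathbb E\,\Gamma^s\le C\ \text{ everywhere},\qquad\mathbb E\,r'^{-s}\le\rho r^{-s}+C. \tag{5}
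$$
*For any vector $\tilde m$ with $\|\tilde m-m\|\le\theta$,*
$$
\|F(A\tilde m,\eta)-m'\|\,G(r')\le\Gamma\,\|\tilde m-m\|\,G(r). \tag{6}
$$
*If $\|m^{\perp v}\|\le\theta$, then $D_\mu(Am,\eta)\le M$ for all $\mu\ne v$.*

*Proof.* Consider the one-pattern chain $r\mapsto\varphi_\eta(r)$ on $[0,1]$. Its transition operator $P$ preserves continuous functions. The function
$$
\psi(r)=\mathbb E\Big[\log\varphi'_\eta(r)-2\log\frac{\varphi_\eta(r)}r\Big]
$$
is continuous on $[0,1]$, with $\psi(0)=-\lambda<0$. We claim that $\int\psi\,d\nu<0$ for every stationary law $\nu$.

The sets $\{0\}$ and $(0,1]$ are invariant, so it suffices to treat $\nu$ on $(0,1]$. Such a law has a density $f$, because $\varphi_\eta(r)$ is a nonconstant analytic function of $\eta$ when $r>0$. Let $r\sim\nu$ and $r'=\varphi_\eta(r)$, and put
$$
X=\log\varphi'_\eta(r)+\log f(r')-\log f(r).
$$
A change of variables gives $\mathbb Ee^X\le\mathbb E\,\nu\big((0,\varphi_\eta(1)]\big)$. This is less than $1$, since $\varphi_\eta(1)\to0$ as $|\eta|\to\infty$. Thus $X^+$ is integrable and $\mathbb EX<0$.

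If finite random variables $Y,Y'$ have the same law and $(Y'-Y)^+$ is integrable, then $\mathbb E(Y'-Y)=0$. To see this, clip both variables to $[-j,j]$ and apply monotone convergence to the positive and negative parts of the difference. Applying this fact to $\log f(r)$ and to $\log r$ gives $\int\psi\,d\nu=\mathbb EX<0$, as claimed.

It follows that $k^{-1}\sum_{j<k}P^j\psi<0$ on $[0,1]$ for some $k$. Otherwise a limit of time-averaged laws would be a stationary law with $\int\psi\,d\nu\ge0$. Put
$$
H=\sum_{j<k}\Big(1-\frac{j+1}k\Big)P^j\psi+\text{const}\ge0,\qquad G(r)=r^{-2}e^{H(r)}.
$$
Then $\psi+PH-H=k^{-1}\sum_{j<k}P^j\psi\le-c$.

We return to (2). As $\theta,\varepsilon\to0$, we have $r'/\varphi_\eta(r)\to1$ uniformly for $m$ near an axis and bounded $\eta$. For $r\le\sqrt\theta$ this follows from Lemma 1(b). For $r\ge\sqrt\theta$ it follows from
$$
|r'-\varphi_\eta(r)|\le g_0\|Am-ru_v\|\le g_0(2\sqrt\theta+\varepsilon)r.
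$$
Moreover, $|\log\Gamma|\le C(1+\eta^2)$ everywhere. Hence $\mathbb E\log\Gamma\le-c/2$ near an axis when $\omega,\theta,\varepsilon$ are small. For small $s$ we have $\mathbb E\Gamma^s\le1+s\,\mathbb E\log\Gamma+Cs^2$, which proves the first two bounds in (5).

By Lemma 1(b), $\mathbb E\log(r'/r)\ge\lambda/2$ for small $r$. The same expansion gives $\mathbb E(r'/r)^{-s}\le\rho$ there. For the remaining $r$, $\mathbb E\,r'^{-s}$ is bounded. This proves the third bound.

Finally, if $\|m^{\perp v}\|\le\theta$ and $\|\tilde m-m\|\le\theta$, then $\|A\tilde m-ru_v\|\le3\theta+2\varepsilon$. Taking $\theta$ and $\varepsilon$ small compared with $\omega$, the remaining claims follow from Lemma 1(a) and (d). ∎

The third bound in (5) implies, for a small constant $r_*$,
$$
\mathbb E\,r_t^{-s}\le\rho^tr_0^{-s}+C_1,\qquad\mathbb P(r_t<r_*\text{ for all }t\le k)\le Ce^{-ck}r_0^{-s}. \tag{7}
$$
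We measure the distance from the axis of $v$ by $L_v(m)=\|m^{\perp v}\|\,G(r)$. The last statement of Lemma 3 gives
$$
L_v(m')\le\Gamma\,\big(L_v(m)+C\bar\gamma/r\big)\qquad\text{if }\|m^{\perp v}\|\le\theta. \tag{8}
$$
When $\gamma=0$, the term containing $\bar\gamma$ is absent.

We also need input sequences under which the dynamics is almost linear. After decreasing $r_*$, Lemma 1(b) and $g_0>1$ provide compact intervals $I_\downarrow$ and $I_\uparrow$ of positive length with these properties:

- An input in $I_\downarrow$ gives $r'\le r/2$.
- An input in $I_\uparrow$ gives $r'\ge(1+c)r$ whenever $r\le r_*$.

A **dip** consists of any number of inputs from $I_\downarrow$, possibly none, followed by inputs from $I_\uparrow$ for as long as $r<r_*$. Along a dip, $\sum_tr_t^2\le C$, whatever its length. Since $A$ and $m_0$ are nonnegative, Lemma 1(b) gives, at every time $k$ up to the end of the dip,
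$$
C_0^{-1}z_kA^km_0\le m_k\le C_0\,z_kA^km_0,\qquad z_k=\prod_{t<k}g(\eta_t). \tag{9}
$$

### 3.2 Results

When $\gamma=0$, the span of each star is invariant. The unequal auto-correlations prevent the state from remaining in a mixture there.

**Proposition 4.** *Let $\gamma=0$, and let $\ell$ be small enough in terms of $\varepsilon$. Put*
$$
U(m)=\min\Big\{1,\ \min_{w\in V}(L_w(m)/\theta)^s\Big\}.
$$
*If $m_0$ is supported on a star, then $\mathbb E\,U(m_t)^{1/2}\le Ce^{-ct}r_0^{-s/2}$.*

From here on, constants may depend on $\kappa$, $\varepsilon$ and $\ell$ unless we say otherwise.

*Proof.* If $U<1$, then $\mathbb EU'\le\rho U$ by (5) and (8). If $U=1$, then $U'\le U$. Thus $U(m_t)$ is a supermartingale.

On a star, $A$ has the distinct positive eigenvalues $a_\mu$. Its eigenvectors are the vectors $u_w$ for the states $w$ of the star, and
$$
u_w+\frac{a_e-a_w}{\beta}\,u_e\qquad\text{for }e=(v,w).
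$$
The direction of $A^km_0$ therefore converges to one of these. By (9), a sufficiently long dip ends with $r\ge r_*$ and $\|m^{\perp w}\|\le2C_0^2(\ell/\beta)\,r$ for some state $w$. We choose $\ell$ so small that this implies $U<1/2$.

By continuity, $U<1/2$ also holds at that time for all nearby initial states and nearby input sequences. The set
$$
\mathcal K=\{m\ge0\text{ on the star}:\ r\le1,\ r^{-s}\le2C_1/(1-\rho)\}
$$
is compact. A finite cover and the supermartingale property give a time $k_0\geq1$ such that $\mathbb EU(m_{k_0})\le(1-c)U(m_0)$ on $\mathcal K$. There are finitely many types of star, so the constants are uniform.

As in the weak Harris theorem [20], consider $U^{1/2}(1+\iota r^{-s})^{1/2}$ with small $\iota>0$. By (7), over $k_0$ steps the mean of $1+\iota r^{-s}$ grows by at most the factor $1+\iota C_1$ on $\mathcal K$. Outside $\mathcal K$ it decreases by a fixed factor. By the Cauchy–Schwarz inequality, the mean of the product decreases by a fixed factor from every state. Iterating proves the claim at multiples of $k_0$. The supermartingale property covers the other times. ∎

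## 4. Model with entry connections ($\gamma\ge0$)

### 4.1 Theory

We attach a **label** $Z_t\in V$ to a solution of (2). Fix a threshold $\vartheta\in[\log^{-2}T,\,2\log^{-2}T]$, and put
$$
k_1=\Big\lfloor\frac{\kappa\log T}{4\log(2g_0)}\Big\rfloor,\qquad n=\lceil\log^2T\rceil .
$$
While the label is $v$, the trajectory is **quiet** until the first time $\tau$ at which $\|m^{\perp v}\|>\vartheta$. The next $k_1$ steps form an **attempt**. At its end, the label becomes the state $w$ with $\|m^{\perp w}\|<\vartheta r$, and a new quiet phase begins. There is at most one such state, and it may equal $v$. If there is none, the labelling **fails** and is stopped.

Put $\Lambda_v=L_v+\bar\gamma/r$. For $\alpha>0$, call $m$ **$\alpha$-clean at $v$** if $\Lambda_v(m)\le T^{-\alpha}$. For example, $u_v$ is $\kappa$-clean.

In this subsection the initial state is $\alpha$-clean at $v$ and has label $v$. "With high probability" means with probability at least $1-T^{-c}$ for large $T$, where $c$ may depend on $\alpha$. All estimates are uniform in the $\Delta$-bounded chain, in $\gamma\in\Sigma$, in $\vartheta$, and in the initial state.

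Iterating (8) and using (5) and (7) gives
$$
\mathbb E\big[\Lambda_v(m_t)^s;\ \tau\ge t\big]\le CT^{-\alpha s},\qquad\text{hence}\qquad\mathbb P(\tau=t)\le C\vartheta^{-s}T^{-\alpha s}, \tag{10}
$$
for every $t$. Since $r_0\ge\bar\gamma\ge1/T$, (7) also shows that with high probability
$$
\text{every interval of }\log^{3/2}T\text{ steps in }[0,T^2]\text{ contains a time with }r_t\ge r_*. \tag{11}
$$

We first show that the largest allowed entry connections produce frequent attempts.

**Lemma 5.** *There is $\kappa\in(0,1/4]$ such that the following holds for all small $\varepsilon$. If $\sum_{e\in E_v}\gamma_e=\bar\gamma$, then $\tau\le T^{1/2}$ with high probability.*

*Proof.* The constants in this proof do not depend on $\kappa$, $\varepsilon$ or $\ell$. Choose $e\in E_v$ with $\gamma_e\ge\bar\gamma/\Delta$.

A *cycle* starts at a quiet time with $r\ge r_*$. It consists of one input in $[\eta_\circ,\eta_\circ+1]$, followed by inputs from $I_\uparrow$ for as long as $r<r_*$. Its length is at most some $k_\circ$ determined by $\eta_\circ$.

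Let $h=Am$ at the start of the cycle. Then $h^v\in[r_*/2,2]$ and $\|h^{\perp v}\|=o(1)$ as $T\to\infty$. By Lemma 1, the first step has $D_e\ge\varphi'_\eta(h^v)/2$ and $r'\le2\varphi_\eta(h^v)$. From (3),
$$
\varphi'_\eta(x)/\varphi_\eta(x)\ge e^{-x^2/2\sigma^2}\eta/\sigma^2\qquad(x,\eta>0).
$$
Hence $m'^e/r'\ge c\,\eta_\circ h^e$. The rest of the cycle is a dip, so by (9) it ends with
$$
m^e\ge c'\eta_\circ(1+\varepsilon)^{-k_\circ}h^e .
$$
Choose $\eta_\circ=4/c'$ and require $(1+\varepsilon)^{k_\circ}\le2$. The cycle then ends with $m^e\ge2h^e$.

At the start of a cycle $h^e\ge m^e+\gamma_er_*/2$, and always $m^e\le1$. Therefore a run of $\lceil\log_2(C/\bar\gamma)\rceil$ consecutive cycles cannot be completed before $\tau$. Starting from a quiet time with $r\ge r_*$, the quiet phase thus ends within $n$ steps with conditional probability at least $c\bar\gamma^{K_0}$, for a constant $K_0\ge1$.

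Set $\kappa=1/(4K_0)$, so that this probability is at least $cT^{-1/4}$. By (11), at least $T^{1/2}/(3n)$ successive trials fit before time $T^{1/2}$. ∎

The next lemma shows that attempts respect the stored graph.

**Lemma 6.** *For small $\varepsilon$ there is $\alpha_0>0$, independent of $\alpha$, with the following properties.*

(a) *With high probability, either $\tau>T^2$, or $m_{\tau+k_1}$ is $\alpha_0$-clean at $v$ or at the head of an edge $e\in E_v$ with $\gamma_e>0$. If there is no such edge, then $\tau>T^2$ with high probability.*

(b) *The probability that $\tau\le T^2$ and the attempt ends with label $v$ is at most $1-(\log T)^{-C}$.*

*Proof. Step 1: the state at time $\tau$.* Put $K_1=10/\log(1/\rho)$ and $k=\lceil K_1\log T\rceil$, and require $\varepsilon K_1\le\kappa/4$. By (5) and (7),
$$
\mathbb E\Big[\Big(G(r_t)\prod_{j=t}^{t+k-1}\Gamma_j\Big)^{s/2};\ \tau\ge t+k\Big]\le C\rho^{k/2}\,\mathbb E\,r_t^{-s}\le CT^{-4}.
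$$
Combine a union bound over $t\le T^2$ with (10) and the Gaussian tail bound. With high probability, if $\tau\le T^2$, then
$$
\tau>k,\qquad|\eta_t|\le\log T\ \text{ for }t<\tau,\qquad G(r_{\tau-k})\prod_{j=\tau-k}^{\tau-1}\Gamma_j\le\frac1T. \tag{12}
$$
Assume (12), which is determined at time $\tau$.

Write $y_t=m_t^{\perp v}$ and $\gamma^v=\sum_{e\in E_v}\gamma_eu_e$. Let $B$ be $A$ with row and column $v$ deleted, and let $B_0$ be the same matrix for $\gamma=0$. With $D(t)$ the diagonal matrix of gains,
$$
y_{t+1}=D(t)\,(By_t+m_t^v\gamma^v).
$$
Expand this recursion over the last $k$ steps before $\tau$. The contribution of $y_{\tau-k}$ is nonnegative. Its norm is at most $\prod_j(1+\varepsilon)M_j$, which is at most $1/T$ by (12).

By Lemma 1(c), the entries of $D(t)$ in this recursion agree with one scalar up to factors $\exp(O(\log^{-2}T))$. Over $k$ steps these factors amount to $1+o(1)$. All terms are nonnegative, so the remaining contribution equals
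$$
\Theta\sum_{j<k}c_jB^j\gamma^v,
$$
where $c_j\ge0$ and $\Theta$ is diagonal with entries in $[1/2,2]$. Since $B\ge I$ and $\|y_\tau\|\le1$, we have $\|\gamma^v\|\sum_jc_j\le2$. Also,
$$
\|B^j-B_0^j\|\le j\bar\gamma(1+\varepsilon)^j\le\bar\gamma^{1/2}\qquad(j<k).
$$
Consequently $\hat y=\Theta\sum_jc_jB_0^j\gamma^v$ satisfies
$$
0\le\hat y\le y_\tau,\qquad\|y_\tau-\hat y\|\le C\bar\gamma^{1/2},\qquad\|\hat y\|\ge\vartheta/2 .
$$

The vector $\hat y$ is supported on the edges $e\in E_v$ with $\gamma_e>0$ and their heads. In particular, such an edge exists. For $e=(v,w)$, the inequality $a_w<a_e$ gives $(B_0^j\gamma^v)^w\le j\,(B_0^j\gamma^v)^e$, and so $\hat y^w\le4k\hat y^e$. It follows that
$$
\hat y^e\ge\log^{-4}T\qquad\text{for some }e\in E_v. \tag{13}
$$

*Step 2: the end of the attempt.* Let $\hat m$ solve (2) with $\gamma=0$ and the same inputs, starting at time $\tau$ from $m_\tau^vu_v+\hat y$. By Lemma 1(a) and the choice of $k_1$,
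$$
\|m_{\tau+k_1}-\hat m_{\tau+k_1}\|\le C\bar\gamma^{1/2}(2g_0)^{k_1}\le C\bar\gamma^{1/4}.
$$
By Proposition 4 and (7), with high probability $\hat m_{\tau+k_1}$ has amplitude at least $\bar\gamma^{1/16}$ and satisfies $L_w\le T^{-c}$ for some state $w$. This state lies in the support of $\hat m$, so it is $v$ or one of the heads above. The bounds on $G$ then give
$$
\Lambda_w(m_{\tau+k_1})\le C(T^{-c}+\bar\gamma^{1/8}).
$$
This proves (a).

*Step 3: the chance of a transition.* Take $e$ from (13) and $j=\lceil C_2\log\log T\rceil<k_1$, where $C_2$ is chosen so that $(a_e/a_v)^j\ge C_0^2\log^4T$. With conditional probability at least $(\log T)^{-C}$, the first $j$ inputs of the attempt lie in $I_\downarrow$. Then (9) gives $\hat m^e\ge\hat m^v$ at time $\tau+j$.

In the star, the fields on these two coordinates are $a_e\hat m^e$ and $a_v\hat m^v$. Lemma 1(a) therefore preserves the inequality at all later times. Hence $L_v(\hat m)\ge1/\sqrt2$, and the state $w$ in Step 2 differs from $v$. The exceptional probabilities are $O(T^{-c})$, so (b) follows. ∎

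Let the **residence time** $R$ be the end of the first attempt that does not return the label $v$. Let $W$ be its outcome, which is a new label or failure. We record two consequences.

**(P1)** *With high probability, at most $(\log T)^C$ attempts begin before $\min(R,T^2)$. Each is preceded by at least $2n$ quiet steps and ends as described in Lemma 6(a).*

Indeed, by Lemma 6(b) and the strong Markov property, the probability of $(\log T)^C$ consecutive clean returns to $v$ is at most $1/T$ when $C$ is large. Now apply Lemma 6(a) and (10) to each of that many phases.

**(P2)** *For each deterministic $t\le T^2/2$, with high probability either $R<t-n$, or the trajectory is quiet with label $v$ throughout $[t-n,t+n]\cap[0,\infty)$ and $m_t$ is $\alpha_1$-clean at $v$. Here $\alpha_1=\min(\alpha,\alpha_0)/2$.*

To see this, apply (10) at the start of each phase in (P1). It bounds the probability that the phase ends in $[t-2n,t+n]$. It also bounds the probability that the phase contains $t$ and $m_t$ is not $\alpha_1$-clean. A union bound proves (P2), and also shows that $\mathbb P(|R-t|\le n)=o(1)$.

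Call the labelling **regular up to $t$** if it has not failed and every attempt begun before $t$ is preceded by at least $n$ quiet steps. Such trajectories are stable under small perturbations.

**Lemma 7.** *There is $K_3$ such that, with high probability, the following holds for all $t_1\le t_2\le T^2$ for which the labelling is regular up to $t_2$. Every sequence $\tilde m_t$ with*
$$
\|\tilde m_{t_1}-m_{t_1}\|\le T^{-K_3},\qquad\|\tilde m_{t+1}-F(A\tilde m_t,\eta_t)\|\le T^{-K_3}\quad(t_1\le t<t_2)
$$
*satisfies $\|\tilde m_t-m_t\|\le1/T$ on $[t_1,t_2]$.*

*Proof.* The product of $\Gamma_t^s/\mathbb E[\Gamma_t^s\mid m_t]$ over a fixed interval has mean one. With high probability it is at most $T^5$ for all intervals in $[0,T^2]$.

For a regular labelling, at most $k_1(2+j/n)$ steps of an interval of length $j$ belong to attempts. All other steps are near an axis. By (5), the product over such an interval satisfies
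$$
\prod\Gamma_t^s\le T^5\rho^{\,j}(C/\rho)^{k_1(2+j/n)}\le T^5(C/\rho)^{2k_1},
$$
because $k_1/n\to0$. Thus $\prod\Gamma_t\le T^{K_2}$ for a constant $K_2$. By (7), after increasing $K_2$, we also have $G(r_t)\le T^{K_2}$ for all $t\le T^2$ with high probability.

Put $d_t=\|\tilde m_t-m_t\|\,G(r_t)$. While $d_t\le\theta$, (6) gives $d_{t+1}\le\Gamma_td_t+T^{K_2-K_3}$. With $K_3=2K_2+4$, induction yields $d_t\le(T^2+1)T^{2K_2-K_3}\le1/T$. ∎

The last lemma shows that the network forgets everything except its label.

**Lemma 8.** *Fix $S,\alpha>0$. For a given $\gamma$, the probability $\mathbb P(R\le t,\,W=w)$ changes by $o(1)$ when the threshold $\vartheta$ or the initial state, $\alpha$-clean at $v$, is changed. This holds uniformly in $t\le ST$ and $w\in V$.*

*Proof.* Drive two such trajectories $m$ and $\tilde m$ by the same inputs, and define $d_t$ as above. With high probability both are quiet for the first $2n$ steps. During that time each amplitude obeys $r'=\varphi_\eta(a_vr)+o(1)$.

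*Approach.* The sum $r^{-s}+\tilde r^{-s}$ obeys a drift inequality of the form (5). As in (11), there is a constant $r_{**}>0$ such that, with high probability, every interval of $\log^{3/2}T$ steps in $[0,n]$ contains a time at which both amplitudes are at least $r_{**}$.

The map $x\mapsto\varphi_0(a_vx)$ is increasing, bounded and strictly concave for $x>0$, with slope greater than one at zero. Its iterates converge to its positive fixed point uniformly on $[r_{**},1]$. Fix $\iota\in(0,\theta)$. Starting from a time at which both amplitudes are at least $r_{**}$, a fixed number of inputs close to zero gives $d_t\le\iota$. There are at least $c\sqrt{\log T}$ successive opportunities for this. Hence $d_t\le\iota$ at some time $t\le n$, with probability $1-o(1)$.

*Contraction.* Start from the first such time. The product of $\Gamma^s/\rho$ over the following steps, stopped at $\tau$, is a nonnegative supermartingale. By the maximal inequality and (6), with probability at least $1-(\iota/\theta)^s$ we have $d\le\theta\rho^{j/s}$ after $j$ further quiet steps, for every $j$. Take $j=n$, and then let $\iota\to0$. With probability $1-o(1)$, we obtain $d_t\le T^{-K_3}$ at some time $t\le2n$. By (P1) and Lemma 7, the trajectories then stay within $1/T$ until time $\min(R,\tilde R,ST)$.

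*Agreement of labels.* Suppose that $R\le\min(\tilde R,ST)$. The case with the roles reversed is the same. By (P1), $m_R$ is $\alpha_0$-clean at $W\ne v$. Since $r_R\ge\bar\gamma\ge T^{-1/4}$, the state $\tilde m_R$ is $(\alpha_0/2)$-clean at $W$.

Apply (10) and (11) from this state, relative to the axis of $W$. With high probability $L_W(\tilde m_t)<\log^{-2}T$ for the next $n$ steps, and $\tilde r_t$ reaches $r_*$ within $n/2$ steps. If $\tilde R>R$, the second trajectory is therefore already in an attempt or begins one within $n/2$ steps. That attempt ends with label $W$. In either case $|R-\tilde R|\le n$ and $\tilde W=W$. Since $\mathbb P(|R-t|\le n)=o(1)$, the lemma follows. ∎

### 4.2 Results

**Theorem 2.** *Let $\sigma,\delta,\varepsilon>0$ satisfy $\delta^2<\delta_c^2$, and let $\Delta\ge1$. There are constants $K,s,T_0>0$, depending only on these four numbers, such that the following holds.*

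*For every $T\ge T_0$ and every $\Delta$-bounded chain, there is a matrix $A$ of size $p=|V|+|E|$, with $A\ge I$ and $\|A-I\|\le\varepsilon$, that has these properties. Start the network (1), with any $N\ge T^Kp$, from $x^0=\xi^v$, where $v\in V$. There is a $V$-valued process $Z_t$, determined by $v$ and $\eta_0,\dots,\eta_{t-1}$, for which (i)–(iv) hold for each fixed $S>0$. All limits are taken as $T\to\infty$, uniformly in the chain, in $v$ and in $N$.*

(i) *The process $(Z_{\lfloor aT\rfloor})_{0\le a\le S}$ can be coupled with the Markov chain started at $v$ so that, with probability tending to one, they visit the same states in the same order and their jump times differ by $o(1)$.*

(ii) *With probability tending to one, $\|m^N_t-m_t\|\le1/T$ for all $t\le ST$, where $m_t$ solves (2) with $m_0=u_v$.*

(iii) *With probability tending to one, the overlaps with the patterns other than $Z_t$ have Euclidean norm at most $1/\log T$ at all but $(\log T)^K$ times $t\le ST$.*

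(iv) *For each $x>0$, uniformly in $t\le ST$, the overlap with pattern $Z_t$ is less than $x$ with probability at most $Kx^s+o(1)$.*

*Proof. Choice of the entry connections.* For $e=(v,w)$, define
$$
f_e(\gamma)=\mathbb P(R\le T,\ W=w),\qquad f_e^*=\frac{q_e}{q_v}\,(1-e^{-q_v}).
$$
Here the trajectory starts at $u_v$, and $\vartheta$ is drawn uniformly from its allowed interval.

For fixed inputs, the event defining $f_e$ is decided by comparing $\vartheta$ with finitely many continuous functions of $\gamma$. Equality has probability zero. By dominated convergence, $f_e$ is continuous on $\Sigma$.

By (P1), $f_e=o(1)$ when $\gamma_e=0$. By (P1) and Lemma 5, $\sum_{e\in E_v}f_e=1-o(1)$ when $\sum_{e\in E_v}\gamma_e=\bar\gamma$. The numbers $f_e^*$ are bounded below in terms of $\Delta$, and $\sum_{e\in E_v}f_e^*\le1-e^{-\Delta^2}$. For large $T$ we therefore have
$$
\gamma_e=0\ \Rightarrow\ f_e<f_e^*,\qquad\qquad\sum_{e\in E_v}\gamma_e=\bar\gamma\ \Rightarrow\ \sum_{e\in E_v}f_e>\sum_{e\in E_v}f_e^*. \tag{14}
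$$

Let $\Pi$ be the Euclidean projection onto the compact convex set $\Sigma$. By Brouwer's theorem, the map $\gamma\mapsto\Pi(\gamma+f^*-f(\gamma))$ has a fixed point $\gamma$. This point maximizes the linear function $\gamma'\mapsto(f^*-f(\gamma))\cdot\gamma'$ over $\Sigma$.

If $f_e>f_e^*$ for some $e$, maximality forces $\gamma_e=0$, contrary to (14). Hence $f\le f^*$. If $f_e<f_e^*$ for some $e\in E_v$, maximality forces the entry connections of $v$ to sum to $\bar\gamma$, which again contradicts (14). Thus $f(\gamma)=f^*$.

We use this $\gamma$ in (4). We let $Z_t$ be the label for $\vartheta=\log^{-2}T$, held constant after a failure.

*The law of one transition.* Suppose that $q_v>0$. Put $\bar\Phi(a)=\mathbb P(R>aT)$ and $\Phi_w(a)=\mathbb P(R\le aT,\,W=w)$. By Lemma 8 and (P1), these are the same up to $o(1)$ for all clean initial states and all thresholds. By (P2) and the Markov property at time $\lfloor aT\rfloor$,
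$$
\begin{aligned}
\bar\Phi(a+a')&=\bar\Phi(a)\,\bar\Phi(a')+o(1),\\
\Phi_w(a+a')&=\Phi_w(a)+\bar\Phi(a)\,\Phi_w(a')+o(1).
\end{aligned}
$$
Our choice of $\gamma$ gives $\bar\Phi(1)=e^{-q_v}+o(1)$ and $\Phi_w(1)=f^*_{(v,w)}+o(1)$.

Divide $[0,1]$ into $j$ equal parts. The first relation determines $\bar\Phi(1/j)$ up to $o(1)$, and the second then determines $\Phi_w(1/j)$. Iterating gives, for $e=(v,w)$,
$$
\Phi_w(a)=\frac{q_e}{q_v}\,(1-e^{-aq_v})+o(1). \tag{15}
$$
This holds for rational $a$, and by monotonicity for all $a$. If $q_v=0$, Lemma 6(a) shows that with high probability no attempt occurs before time $T^2$.

*Proof of (i).* Each transition ends in an $\alpha_0$-clean state with high probability. Hence (15) holds again, conditionally on the past, after each transition. Any fixed number of successive labels and scaled residence times therefore converges jointly to those of the Markov chain. Since $q_v\le\Delta^2$, the number of jumps before time $S$ is uniformly tight, and the chance of a jump near time $S$ is uniformly small. Coupling the successive pairs proves (i).

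*Proof of (ii).* Apply (P1) after each of these jumps. With probability $1-o(1)$, the labelling is regular up to $ST$ and contains at most $(\log T)^C$ attempts.

We have $\mathbb E\|m_0^N-u_v\|^2\le p/N$. Take $K\ge4K_3+4$. By Lemma 2 and a union bound, the initial error and all one-step errors up to time $ST$ are at most $T^{-K_3}$, with probability $1-o(1)$. Lemma 7 with $\tilde m=m^N$ proves (ii).

*Proof of (iii) and (iv).* At quiet times $\|m_t^{\perp Z_t}\|\le\log^{-2}T$, and each attempt lasts $k_1$ steps. Together with (ii), this proves (iii) for large $K$. By (P2), applied after each jump, any given time $t\le ST$ is quiet with probability $1-o(1)$. Finally, (7) gives $\mathbb P(r_t<2x)\le Cx^s$, which proves (iv). ∎

For a prescribed accuracy and horizon $S$, one value of $T$ serves all $\Delta$-bounded chains. Since $p\le(\Delta+1)|V|$, the required number of neurons is then proportional to the number of states. Assigning the same output symbol to several states yields finite hidden Markov processes.

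The process $Z_t$ does not depend on the patterns or on the independent noise. Two unconnected networks with the same matrix, initial label and common input therefore retrieve the same random sequence with probability tending to one, even if their patterns are drawn independently.

## 5. Conclusion

We have shown that white common input can supply both the timing and the choices of a stochastic syntax. Below the threshold $\delta_c$, weak Hebbian connections realize every finite Markov chain on a long time scale, without bias input. Above the threshold, no matrix within the same norm bound sustains retrieval at low loading.

The theorem has limitations. The entry connections are proved to exist, but we give no formula or learning rule for them. The auxiliary patterns and unequal auto-correlations go beyond the storage rule of [8]. The constants $K$ and $T_0$ may be very large, and the case $\delta=\delta_c$ is not treated.

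Activity in the song nucleus HVC synchronizes across the two hemispheres at transitions in the song [21]. Theorem 2 shows that, in this model, one shared scalar signal is enough for two circuits to agree at random branching points without exchanging any information about their states.
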